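# THE NUMBER OF HOLES NEEDED TO IMPROVE COMPLIANCE ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stability radius of the compliance, with a volume penalty, in isotropic linear elasticity with a weak phase. If the largest eigenvalue of the compliance operator has multiplicity $m$, every descent direction made of small balls can be reduced to $m(m+3)/2$ balls, and to $m(m+1)/2$ balls when the nominal load vanishes. We prove that both numbers are optimal, on any Lipschitz hold-all domain which rests on a flat clamped face and may be loaded on the remainder of its boundary. For a suitably constructed space of loads the full domain can be improved, but only by removing material near each of that many prescribed points, whatever the size and the shape of the removed set. On the same domains we obtain an open set of problems with $m+1$ loads for which the multiplicity is exactly $m$ in the limit of every minimizing sequence.

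*2020 Mathematics Subject Classification.* 49Q10, 49Q12, 74P05, 74P15.

*Key words and phrases.* Stability radius, robust compliance, topological derivative, multiple eigenvalue.

## INTRODUCTION

Let an elastic structure $\Omega$ carry a load $\bar f+\xi$, where $\bar f$ is known and $\xi$ is an unknown element of a Hilbert space. The stability radius $\sqrt{2J(\Omega)}$ is the norm of the smallest $\xi$ which brings the compliance up to a given threshold. Amstutz and Ciligot-Travain [5] described these critical perturbations and computed the topological derivative of $J$. To minimize
$$\mathcal J(\Omega)=-\log J(\Omega)+\ell|\Omega|,$$
their algorithm looks for a design at which no single small ball is a descent direction. It assumes that the largest eigenvalue of the compliance operator is simple, as it was in all their tests.

They also observed [5, Remark 5.1] that the derivative of $J$ is superadditive with respect to the balls. Hence several balls may succeed together although each one fails alone. We ask how many must be tried simultaneously before one can conclude that there is no descent direction.

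Our main purpose is to answer this question exactly. Let $m$ be the multiplicity of the largest eigenvalue. Carathéodory's theorem readily shows that $m(m+3)/2$ balls suffice, and that $m(m+1)/2$ suffice if $\bar f=0$. We prove that neither number can be lowered. Given that many points in a hold-all domain $D$, we construct loads for which small holes at these points improve $D$, whereas every other design which leaves a neighborhood of one of the points intact is worse than $D$. The comparison covers all measurable designs, so large holes, boundary variations and microstructures do not remove the obstruction. For $m=1$, it shows that the one-ball test can miss a descent direction even under the simplicity assumption of [5].

The construction also shows that this assumption is not generic at the optimum. For every $m$, there is an open set of problems with $m+1$ loads for which the multiplicity is exactly $m$ at any optimal design, and in the limit of any minimizing sequence.

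The examples exist in every dimension $N\ge2$, for every isotropic material and every contrast $\varepsilon\in(0,1)$ of the weak phase. We require that $D$ rest on a flat clamped face and that loads be allowed on all the remaining boundary. The space of loads is part of the construction. In the lower bound it can be given finite dimension or finite codimension in $L^2$, but we do not treat the whole of $L^2$. Nor do we claim that the improvement which is missed is large.

Let us place these results among earlier ones. For the worst case compliance, de Gournay, Allaire and Jouve [9] handled multiple critical loads by selecting a boundary variation through semidefinite programming. Expansions with several holes are given in [7, 17] for costs whose first order term is additive, so that one hole detects any first order descent. Bounds of Carathéodory type are classical in the design of experiments [16]. The difficulty in proving their sharpness here is that the sensitivities come from solutions of the Lamé system and must be controlled on the whole of $D$. The tendency of optimization to produce multiple eigenvalues is also well known, see [8, 14] for the robust compliance and [15] for matrices. Some elastic problems nevertheless have bounded multiplicity: it is at most two at smooth plane minimizers of the first Dirichlet–Lamé eigenvalue [13]. We know of no earlier determination of the number of holes, and of no earlier proof that every multiplicity is forced, stably under perturbation of the data, in a continuum robust compliance problem.

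Section 1 fixes the setting and recalls what we need from [5]. The upper bound is obtained in section 2. The loads are constructed in section 3 and the lower bound is proved in section 4. Section 5 deals with the multiplicity at the optimum.

## 1. General setting

### 1.1. The design problem

Let $N\ge2$ and let $D\subset\{x\in\mathbb R^N,\ x_N>0\}$ be a bounded connected Lipschitz domain. We assume that $\Gamma_D=\partial D\cap\{x_N=0\}$ has positive surface measure, and we set
$$\Gamma_N=\partial D\setminus\Gamma_D,\qquad \mathcal V=\{u\in H^1(D)^N,\ u|_{\Gamma_D}=0\},\qquad \mathcal L=L^2(\Gamma_N)^N.$$
The inner product and the norm of $\mathcal L$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Hooke's law is $He=2\mu_Le+\lambda_L(\operatorname{tr}e)I$, with $\mu_L>0$ and $K:=\lambda_L+2\mu_L/N>0$. We fix $\varepsilon\in(0,1)$ and define
$$M=\lambda_L+2\mu_L>K,\qquad q=\frac{(1-\varepsilon)K}{M-(1-\varepsilon)K},\qquad p=Mq=(1-\varepsilon)K(1+q).\tag{1.1}$$

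A *design* is a measurable set $\Omega\subset D$. Let $\gamma_\Omega$ equal $1$ in $\Omega$ and $\varepsilon$ elsewhere, let $e(u)$ be the symmetrized gradient, and set
$$a_\Omega(u,v)=\int_D\gamma_\Omega He(u):e(v).$$
For $f\in\mathcal L$, the displacement $u_{\Omega,f}\in\mathcal V$ solves $a_\Omega(u_{\Omega,f},v)=\langle f,v\rangle$ for all $v\in\mathcal V$. The compliance is $\mathcal C(\Omega,f)=\frac12\langle f,u_{\Omega,f}\rangle$.

The *data* are a closed subspace $\mathcal H\neq\{0\}$ of $\mathcal L$, a nominal load $\bar f\in\mathcal H$, a threshold $\alpha>0$ and a price $\ell>0$. The relation $\langle Q_\Omega f,f\rangle=2\mathcal C(\Omega,f)$ defines a compact, self-adjoint, positive and injective operator on $\mathcal H$, and
$$Q_D\le Q_\Omega\le\varepsilon^{-1}Q_D.\tag{1.2}$$
For any operator $Q$ with these four properties we set
$$\varphi(Q)=\min\Big\{\tfrac12\|\xi\|^2\ \Big|\ \xi\in\mathcal H,\ \tfrac12\langle Q(\bar f+\xi),\bar f+\xi\rangle\ge\alpha\Big\},$$
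and we denote by $\Xi(Q)$ the set of minimizers. The criteria are
$$J(\Omega)=\varphi(Q_\Omega),\qquad \mathcal J(\Omega)=-\log J(\Omega)+\ell|\Omega|\in\mathbb R\cup\{+\infty\}.$$

### 1.2. Critical loads

Suppose that $\varphi(Q)>0$, that is, $\frac12\langle Q\bar f,\bar f\rangle<\alpha$. The following facts are contained in Theorems 2.3–2.5 and 3.6 of [5]. We use the numbering of the February 2014 preprint, whose multiplier $\bar\mu$ is our $-1/\lambda$.

**(F1)** There is exactly one $\lambda\ge\lambda_{max}(Q)$ for which the system
$$Q(\bar f+\xi)=\lambda\xi,\qquad \tfrac12\langle Q(\bar f+\xi),\bar f+\xi\rangle=\alpha\tag{1.3}$$
has a solution, and the solutions form the set $\Xi(Q)$. We write
$$\nu=2\lambda\varphi(Q)=\lambda\|\xi\|^2=\langle Q(\bar f+\xi),\xi\rangle,\qquad \xi\in\Xi(Q).\tag{1.4}$$

**(F2)** The set $\Xi(Q)$ is either a singleton or a sphere of positive radius in a translate of $\ker(Q-\lambda_{max}(Q)I)$. The second situation belongs to the "hard case II" of [5].

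**(F3)** If $Q_t=Q+tG+o(t)$ in norm as $t\downarrow0$, with $Q_t$ compact and self-adjoint, then
$$\frac d{dt}\big[-\log\varphi(Q_t)\big]_{|t=0}=\frac1\nu\max_{\xi\in\Xi(Q)}\langle G(\bar f+\xi),\bar f+\xi\rangle.$$

All derivatives in $t$ are right derivatives. The loads $\bar f+\xi$ with $\xi\in\Xi(Q)$ are called *critical*.

## 2. Descent directions made of small balls

### 2.1. Topological derivative

Consider a design $\Omega$ with $J(\Omega)>0$, distinct *centers* $y_1,\dots,y_n\in D\setminus\partial\Omega$ and *weights* $\tau_1,\dots,\tau_n>0$. Let $\Omega_t$ be obtained by exchanging the two phases in the balls of centers $y_i$ and volumes $t\tau_i$. We call this perturbation a *descent direction* if $\frac d{dt}[\mathcal J(\Omega_t)]_{|t=0}<0$.

The next expansion is classical, see [3, 4]. We recall its proof because we need uniformity in the load and the value of one constant.

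**Lemma 2.1.** *There are fourth order tensors $P_y$, depending only on the phase present at $y$, such that, with $E_i=e(u_{\Omega,f})(y_i)$,*
$$2\mathcal C(\Omega_t,f)-2\mathcal C(\Omega,f)=t\sum_i\tau_iP_{y_i}E_i:E_i+O(t^{1+1/N})\|f\|^2.$$
*If $y\in\Omega$, then $P_yI:I=N^2p$.*

*Proof.* Take $\|f\|=1$ and set $u=u_{\Omega,f}$, $z=u_{\Omega_t,f}-u$, $\delta\gamma=\gamma_\Omega-\gamma_{\Omega_t}$ and $\rho=t^{1/N}$. The left hand side equals $\int_D\delta\gamma He(u):e(u+z)$, and
$$a_{\Omega_t}(z,v)=\int_D\delta\gamma He(u):e(v)\qquad\forall v\in\mathcal V.\tag{2.1}$$
By interior regularity, $e(u)=E_i+O(\rho)$ in the $i$-th ball.

Let $z_i$ be the decaying solution of the corresponding problem in $\mathbb R^N$, with this ball alone and with $E_i$ in place of $e(u)$. Its mean strain in the ball is linear in $E_i$ and independent of $t$. At a fixed distance from $y_i$, both $z_i$ and $\nabla z_i$ are $O(\rho^N)$. For fixed cut-off functions $\chi_i$, the field $\sum\chi_iz_i$ therefore solves (2.1) up to a residual of norm $O(\rho^{N/2+1}+\rho^N)$. It thus differs from $z$ by $O(\rho^{N/2+1})$ in $\mathcal V$. Substitution gives the expansion, with an error $O(\rho^{N+1})$.

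If $y_i\in\Omega$ and $E_i=I$, then $z_i$ is a multiple of $x-y_i$ inside the ball and of $(x-y_i)/|x-y_i|^N$ outside. Continuity of the displacement and of the traction shows that the inner coefficient $q'$ satisfies $\varepsilon K(1+q')=K-(M-K)q'$. Hence $q'=q$ and $P_{y_i}I:I=(1-\varepsilon)N^2K(1+q)=N^2p$. □

Together with (F3), this gives
$$\frac d{dt}[\mathcal J(\Omega_t)]_{|t=0}=\max_{\xi\in\Xi(Q_\Omega)}\sum_i\tau_i\,g(y_i,\xi),\tag{2.2}$$
where
$$g(y,\xi)=\nu^{-1}P_ye(u_{\Omega,\bar f+\xi})(y):e(u_{\Omega,\bar f+\xi})(y)\mp\ell,$$
with the minus sign when $y\in\Omega$.

### 2.2. Upper bound for the number of balls

**Theorem 2.2.** *Let $J(\Omega)>0$ and let $m$ be the multiplicity of $\lambda_{max}(Q_\Omega)$. Given a descent direction at $\Omega$, there is another one which uses at most $m(m+3)/2$ of its centers. If $\bar f=0$, at most $m(m+1)/2$ are needed.*

*Proof.* If $\Xi(Q_\Omega)$ is a singleton, one center suffices by (2.2). Otherwise it is a sphere in an affine space of dimension $m$. The functions $g(y_i,\cdot)$ are restrictions to this sphere of polynomials of degree at most two. Such restrictions form a space of dimension $\binom{m+2}2-1=m(m+3)/2$. If $\bar f=0$, the sphere is centered at the origin and these functions are restrictions of quadratic forms, so that the dimension drops to $m(m+1)/2$.

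By Carathéodory's theorem for cones, $\sum\tau_ig(y_i,\cdot)$ is a positive combination of linearly independent functions $g(y_i,\cdot)$. The corresponding perturbation has the same derivative (2.2). □

## 3. Construction of the loads

We fix integers $m,d\ge1$ and a set $Y=\{y_1,\dots,y_d\}$ of distinct points of $D$. The unit sphere of $\mathbb R^m$ is denoted by $\mathbb S$ and its uniform probability measure by $d\theta$.

We shall construct critical displacements of the form $W_\theta+\eta V_\theta$, with $\theta\in\mathbb S$ and $\eta$ small. The first term makes it expensive to remove material away from $Y$. The second one prescribes the topological derivative on $Y$.

### 3.1. Polynomial displacements

Let $\mathcal S$ be the space of polynomial solutions of $\operatorname{div}He(u)=0$ which vanish on $\{x_N=0\}$. For $u\in\mathcal S$, let $Tu\in\mathcal L$ be the traction of $u$ on $\Gamma_N$. Green's formula gives $u=u_{D,Tu}$. In particular $T$ is injective.

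**Lemma 3.1.** *Let $Z$ be a finite subset of $\{x_N\ge0\}$. For each $z\in Z$, let $c_z\in\mathbb R^N$ and let $\psi_z$ be a harmonic polynomial, with $\psi_z=0$ if $z_N=0$. There exists $u\in\mathcal S$ such that*
$$u(x)=\nabla\psi_z(x)+x_Nc_z+O(|x-z|^3)\qquad\forall z\in Z.$$

*Proof.* We use a form of the classical half-space representation of Trefftz. Set $\kappa=(\lambda_L+3\mu_L)/(\lambda_L+\mu_L)>1$. For a vector $g$ of harmonic polynomials, define
$$\mathcal Ug=\kappa\,\partial_Ng-x_N\nabla\operatorname{div}g.$$
We have $\Delta\mathcal Ug=-2\nabla\partial_N\operatorname{div}g$ and $\operatorname{div}\mathcal Ug=(\kappa-1)\partial_N\operatorname{div}g$. Hence $\mathcal Ug$ solves the Lamé system. It belongs to $\mathcal S$ if the components of $g$ are even in $x_N$.

With $(\mathbf e_j)$ the canonical basis, we have
$$\mathcal U[(x_N^2-x_j^2)\mathbf e_j]=2(\kappa+1)x_N\mathbf e_j\quad(j<N),\qquad \mathcal U[(x_N^2-x_1^2)\mathbf e_N]=2(\kappa-1)x_N\mathbf e_N.$$
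Every harmonic polynomial $\psi$ equals $\partial_N\Psi$ for a harmonic polynomial $\Psi$, and then $\mathcal U[\nabla\Psi]=\kappa\nabla\psi$. Thus $\nabla\psi_z+x_Nc_z=\mathcal Ug_z$ for some $g_z$, which can be taken even if $z_N=0$.

By Walsh's theorem [11, Chapter 1], a function harmonic near a finite union of disjoint closed balls is a uniform limit there of harmonic polynomials. The derivatives at the centers converge too. The jets of order four of harmonic polynomials at these centers form a finite dimensional, hence closed, space. The jets can therefore be matched exactly.

We choose $g$ having the jet of $g_z$ at each $z$, and the mirror image of this jet at the mirror image of $z$. Its even part $\tilde g$ has the same jets, and $u=\mathcal U\tilde g$ is suitable. □

In particular $\mathcal S$ is infinite dimensional, and arbitrary symmetric strains can be prescribed at finitely many points of $\{x_N>0\}$.

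### 3.2. A strain field with prescribed zeros

Let $\mathcal S_0$ be the set of those $u\in\mathcal S$ for which $e(u)$ and $\nabla e(u)$ vanish on $Y$. It has finite codimension in $\mathcal S$. The polynomial
$$\psi_0(x)=(N-1)x_1^3-3x_1(x_2^2+\dots+x_N^2)$$
is harmonic, and the first row of its Hessian shows that $|\nabla^2\psi_0(x)|\ge6|x|$. Let $\mathcal W$ be the set of those $w\in\mathcal S$ such that
$$e(w)(x)=\nabla^2\psi_0(x-y_i)+O(|x-y_i|^2),\qquad i=1,\dots,d.\tag{3.1}$$
It is nonempty by Lemma 3.1, and it is a translate of $\mathcal S_0$.

We now eliminate the other zeros of the strain. Nonvanishing constraints are enforced through boundary data in [6], and through Runge approximation combined with a dimension count in [1]. Our argument is of the latter kind.

**Lemma 3.2.** *The fields $w\in\mathcal W$ which satisfy, for some $c>0$,*
$$|e(w)(x)|\ge c\operatorname{dist}(x,Y)\qquad\forall x\in\overline D\tag{3.2}$$
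*are dense in $\mathcal W$ for the norm of $C^2(\overline D)$.*

*Proof.* We consider two pairs $(X,\mathbb E)$:

- $X=\{x_N=0\}$ and $\mathbb E=\{v\otimes\mathbf e_N+\mathbf e_N\otimes v,\ v\in\mathbb R^N\}$;
- $X=\{x_N>0\}\setminus Y$ and $\mathbb E$ the space of all symmetric matrices.

In both cases $\dim\mathbb E>\dim X$, and the strain at $x\in X$ of any element of $\mathcal S$ lies in $\mathbb E$. By Lemma 3.1, the map $k\in\mathcal S_0\mapsto e(k)(x)\in\mathbb E$ is onto.

Let $w\in\mathcal W$ and let $Z\subset X$ be compact. There is a finite dimensional subspace $F\subset\mathcal S_0$ on which this map is onto for all $x$ in an open neighborhood $X'$ of $Z$ in $X$. Then
$$\{(x,k)\in X'\times F,\ e(w+k)(x)=0\}$$
is a manifold of dimension less than $\dim F$, and its projection on $F$ is negligible. Hence $e(w+k)$ has no zero on $Z$ for some arbitrarily small $k\in F$.

Apply this first to $Z=\Gamma_D$. In view of (3.1), the resulting field satisfies the inequality in (3.2) on a relatively open neighborhood $O$ of $\Gamma_D\cup Y$ in $\overline D$. This remains true after the addition of a small $k\in\mathcal S_0$, because $|e(k)(x)|\le C\|k\|_{C^2}\operatorname{dist}(x,Y)$. A second application, to $Z=\overline D\setminus O$, completes the proof. □

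### 3.3. Prescription of the critical loads

**Proposition 3.3.** *Let $h_1,\dots,h_d$ be affine functions on $\mathbb R^m$. There exist $c>0$ and affine maps $\theta\mapsto W_\theta$, $\theta\mapsto V_\theta$ from $\mathbb R^m$ into $\mathcal S$ with the following properties.*

1. *For all $i$ and $\theta$, we have $e(W_\theta)(y_i)=0$, $\nabla\operatorname{div}W_\theta(y_i)=0$ and $e(V_\theta)(y_i)=h_i(\theta)I/N$.*
2. *For all $x\in\overline D$, we have $\int_{\mathbb S}|e(W_\theta)(x)|^2d\theta\ge c\operatorname{dist}(x,Y)^2$.*
3. *For each $\eta>0$ there are $\mathcal H$, $\bar f$ and $\alpha$ such that $J(D)>0$, $\lambda_{max}(Q_D)$ has multiplicity $m$, the number $\nu$ associated with $Q_D$ is at least $c$, and*
$$\theta\mapsto\xi_\theta:=T(W_\theta+\eta V_\theta)-\bar f$$
*is an injective affine map sending $\mathbb S$ onto $\Xi(Q_D)$.*

*One can take $\dim\mathcal H=m+1$ and $\bar f\ne0$ (affine case). If the $h_i$ are linear, one can also take $\dim\mathcal H=m$ and $\bar f=0$ (linear case).*

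*Proof.* We equip $\mathcal S$ with the two inner products $a=a_D$ and $b(u,v)=\langle Tu,Tv\rangle$. In this proof, "orthogonal" means orthogonal for both. We set $r(u)=a(u,u)/b(u,u)$. This is the Rayleigh quotient at $Tu$ of a compact operator on $\mathcal L$, so its infimum over any infinite dimensional subspace is zero.

*Step 1.* Fix a subspace of $\mathcal S_0$ of dimension $6m+9$, and let $\Lambda>0$ be the minimum of $r$ on it. We claim the following.

(∗) *Given $\sigma\in(0,\Lambda]$ and at most $3m+4$ elements of $\mathcal S$, there is $k\in\mathcal S_0$ orthogonal to all of them, with $b(k,k)=1$ and $r(k)=\sigma$.*

Indeed, the orthogonality conditions define a subspace of $\mathcal S_0$ of codimension at most $6m+8$. On this subspace $r$ takes a value at least $\Lambda$, as well as arbitrarily small values. The claim follows by continuity.

*Step 2.* Take $w^*\in\mathcal W$. By (∗), choose $k',k''$ orthogonal to $w^*$ and to each other, with $r(k')=\Lambda$ and $r(k'')=\Lambda/4$. For large $L$, the field $w=w^*+k'+Lk''\in\mathcal W$ satisfies $r(w)<\Lambda/3$. Moreover, the map
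$$k\in\operatorname{span}(k',k'')\mapsto(a(w,k),b(w,k))\in\mathbb R^2\tag{3.3}$$
has determinant $3L\Lambda/4$ and is thus invertible. Both properties survive a small perturbation of $w$. By Lemma 3.2, we may therefore assume that (3.2) holds as well.

We set $\lambda=2r(w)$ in the affine case and $\lambda=r(w)$ in the linear case. Then $3\lambda/2<\Lambda$.

*Step 3.* Write $h_i(\theta)=h_{i0}+\sum_{j=1}^mh_{ij}\theta_j$. Choose $z_0,\dots,z_m\in\mathcal S$ with $e(z_j)(y_i)=h_{ij}I/N$. Since (3.3) is onto, we can make them orthogonal to $w$ by adding combinations of $k'$ and $k''$. Let $\mathsf A$ and $\mathsf B$ be their Gram matrices for $a$ and $b$.

By (∗), choose successively $k_0^\pm,\dots,k_m^\pm\in\mathcal S_0$, orthogonal to each other, to $w$ and to all the $z_j$, with
$$b(k_j^\pm,k_j^\pm)=1,\qquad r(k_j^\pm)=\lambda\pm\lambda/2.$$
For a new large constant $L$, the matrices
$$X_\pm=\tfrac12(L^2I-\mathsf B)\pm(\mathsf B-\mathsf A/\lambda)$$
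are positive definite. Define
$$v_j=z_j+\sum_{l=0}^m\Big[(X_+^{1/2})_{jl}\,k_l^++(X_-^{1/2})_{jl}\,k_l^-\Big],\qquad j=0,\dots,m.$$
These fields are orthogonal to $w$ and have the same strains on $Y$ as the $z_j$. Their Gram matrices for $b$ and $a$ are, respectively,
$$\mathsf B+X_++X_-=L^2I,\qquad \mathsf A+\tfrac{3\lambda}2X_++\tfrac\lambda2X_-=\lambda L^2I.$$

*Step 4: affine case.* Set $W_\theta=w$ and $V_\theta=v_0+\sum_{j\ge1}\theta_jv_j$. Items (1) and (2) follow from (3.1), (3.2) and Step 3.

Let $\bar u=w+\eta v_0$ and $\lambda_0=r(\bar u)\in(\lambda/2,\lambda)$. We take
$$\mathcal H=T\operatorname{span}(\bar u,v_1,\dots,v_m),\qquad \bar f=\Big(1-\frac{\lambda_0}\lambda\Big)T\bar u,\qquad 2\alpha=a(\bar u,\bar u)+\lambda\eta^2L^2.$$
In the orthogonal basis $(T\bar u,Tv_1,\dots,Tv_m)$, we have $Q_D=\operatorname{diag}(\lambda_0,\lambda,\dots,\lambda)$. Clearly $\mathcal C(D,\bar f)<\alpha$. The first equation of (1.3) means that $\bar f+\xi=T(\bar u+\eta\sum_{j\ge1}\theta_jv_j)$ for some $\theta\in\mathbb R^m$, and the second one then reads $|\theta|=1$. Finally
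$$\nu=\lambda\|\xi_\theta\|^2\ge\lambda(\lambda_0/\lambda)^2b(\bar u,\bar u)\ge\lambda b(w,w)/4.$$
Item (3) follows from (F1).

*Step 5: linear case.* Set $w_1=w$. By (∗) and scaling, choose $w_2,\dots,w_m\in\mathcal S_0$ orthogonal to each other, to $w$ and to the $v_j$, with $r(w_j)=\lambda$ and $b(w_j,w_j)=b(w,w)$. Set $W_\theta=\sum_{j\ge1}\theta_jw_j$ and $V_\theta=\sum_{j\ge1}\theta_jv_j$. Item (1) is clear, and item (2) holds because
$$\int_{\mathbb S}|e(W_\theta)|^2d\theta=\frac1m\sum_j|e(w_j)|^2\ge\frac1m|e(w)|^2.$$
We take $\mathcal H=T\operatorname{span}(w_j+\eta v_j)_{1\le j\le m}$, $\bar f=0$ and $2\alpha=\lambda(b(w,w)+\eta^2L^2)$. Then $Q_D=\lambda I$ and $\nu=2\alpha\ge\lambda b(w,w)$, which gives item (3). □

## 4. Lower bound for the number of holes

### 4.1. Estimates for arbitrary designs

For a design $\Omega$ we write
$$\omega=D\setminus\Omega,\qquad R_\Omega(f)=2\mathcal C(\Omega,f)-2\mathcal C(D,f).$$
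Thus $R_\Omega$ is a nonnegative quadratic form. The second inequality below is a local version of the Hashin–Shtrikman bound on the bulk modulus [12]. What matters is that its constant $p$ is the one attained by balls in Lemma 2.1.

**Lemma 4.1.** *Let $u=u_{D,f}$. Then*
$$R_\Omega(f)\ge(1-\varepsilon)\int_\omega He(u):e(u).\tag{4.1}$$
*Moreover, for each compact $Z\subset D$ there is a constant $C$, independent of $\Omega$ and $f$, such that every measurable $\omega'\subset\omega\cap Z$ satisfies*
$$R_\Omega(f)\ge(p-C|\omega'|)\int_{\omega'}(\operatorname{div}u)^2.\tag{4.2}$$

*Proof.* We insert $v=u+z$ in $2\mathcal C(\Omega,f)=\max_v[2\langle f,v\rangle-a_\Omega(v,v)]$ and obtain
$$R_\Omega(f)\ge(1-\varepsilon)\int_\omega He(u+z):e(u+z)-a_D(z,z)\qquad\forall z\in\mathcal V.$$
The choice $z=0$ gives (4.1).

Next, let $\phi$ be the Newtonian potential solving $\Delta\phi=g:=q\,1_{\omega'}\operatorname{div}u$. Let $\chi\in C_c^\infty(D)$ equal $1$ near $Z$, and take $z=\chi\nabla\phi$. Plancherel's formula gives
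$$\int_{\mathbb R^N}H\nabla^2\phi:\nabla^2\phi=M\int g^2.$$
Where $\chi\ne1$, we have $|\nabla\phi|+|\nabla^2\phi|\le C\|g\|_{L^1}\le C|\omega'|^{1/2}\|g\|_{L^2}$. Hence $a_D(z,z)\le(M+C|\omega'|)\int g^2$.

On $\omega'$ we have $\operatorname{div}(u+z)=(1+q)\operatorname{div}u$. Since $He:e\ge K(\operatorname{tr}e)^2$, we arrive at
$$R_\Omega(f)\ge\big[(1-\varepsilon)K(1+q)^2-Mq^2-C|\omega'|\big]\int_{\omega'}(\operatorname{div}u)^2.$$
By (1.1), the first two terms in the bracket add up to $p$. □

The next lemma transfers such estimates to the stability radius, with no smallness assumption on $\omega$.

**Lemma 4.2.** *Let $J(D)>0$ and let $\nu$ be associated with $Q_D$. Suppose that $R_\Omega(\bar f+\xi)\ge\nu s$ for some $\xi\in\Xi(Q_D)$ and some $s\in(0,\varepsilon]$. Then*
$$\log J(D)-\log J(\Omega)\ge s\big(1-\sqrt{s/\varepsilon}\big).$$

*Proof.* Set $f=\bar f+\xi$ and $t=\frac s2(1-\sqrt{s/\varepsilon})\in[0,s/2]$. By (1.2) and (1.4), we have $R_\Omega(\xi)\le\nu/\varepsilon$. The triangle inequality for $\sqrt{R_\Omega}$ yields
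$$R_\Omega(f-t\xi)\ge\nu s\Big(1-\tfrac12\sqrt{s/\varepsilon}\Big)^2\ge2t\nu.$$
In addition, (1.3) and (1.4) give $2\mathcal C(D,f-t\xi)\ge2\alpha-2t\nu$. Therefore $\mathcal C(\Omega,\bar f+(1-t)\xi)\ge\alpha$, whence $J(\Omega)\le(1-t)^2J(D)\le e^{-2t}J(D)$. □

We now use the data of Proposition 3.3, and we set
$$U_\theta=W_\theta+\eta V_\theta,\qquad \ell_*=\frac{p\eta^2}\nu,\qquad \omega_i=\omega\cap B(y_i,\eta^{2/3}),\qquad \omega_0=\omega\setminus\bigcup_{i=1}^d\omega_i.$$

**Proposition 4.3.** *There is a constant $C$ such that, for all small $\eta$ and all designs $\Omega$,*
$$\log J(D)-\log J(\Omega)\ge\ell_*\Big(\max_{\theta\in\mathbb S}\sum_{i=1}^d|\omega_i|\,h_i(\theta)^2+2|\omega_0|-C\eta^{1/3}|\omega|\Big).\tag{4.3}$$

*Proof.* The constants below depend neither on $\eta$ nor on $\Omega$. Let $S\le C|\omega|$ be the maximum in (4.3), attained at $\theta^*$.

By item (1) of Proposition 3.3, we have $\operatorname{div}U_\theta=\eta h_i(\theta)+O(\eta^{4/3})$ on $B(y_i,\eta^{2/3})$, uniformly in $\theta\in\mathbb S$. Applying (4.2) to $\omega'=\omega\setminus\omega_0$, whose measure is $O(\eta^{2N/3})$, gives
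$$R_\Omega(TU_{\theta^*})\ge p\eta^2\big(S-C\eta^{1/3}|\omega|\big).$$
By item (2), we have $\int_{\mathbb S}|e(U_\theta)|^2d\theta\ge\frac c2\eta^{4/3}-C\eta^2$ on $\omega_0$. Hence (4.1) gives, for some $c'>0$,
$$\int_{\mathbb S}R_\Omega(TU_\theta)\,d\theta\ge c'\eta^{4/3}|\omega_0|.$$
We average these two inequalities with the weights $1-\eta^{1/3}$ and $\eta^{1/3}$. As $c'\eta^{5/3}\ge2p\eta^2$ for small $\eta$, we obtain
$$\max_{\theta\in\mathbb S}R_\Omega(TU_\theta)\ge p\eta^2\big(S+2|\omega_0|-C\eta^{1/3}|\omega|\big)=:\nu s.\tag{4.4}$$

If $s\le0$, then (4.3) follows from $J(\Omega)\le J(D)$. Otherwise $0<s\le C\ell_*|\omega|\le C\eta^2$, because $\nu$ is bounded from below. Lemma 4.2 then bounds the left hand side of (4.3) from below by $s-C\eta\,\ell_*|\omega|$, which proves the claim. □

### 4.2. Choice of the functions $h_i$

**Lemma 4.4.** *Let $d=m(m+3)/2$, respectively $d=m(m+1)/2$. There exist affine, respectively linear, functions $h_1,\dots,h_d$ with $\int_{\mathbb S}h_i^2\,d\theta=1$, and a number $\beta\in(0,1)$, such that the following statements hold.*

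1. *There are $\tau_i^*>0$ with $\sum\tau_i^*=1$ and $\sum\tau_i^*h_i^2=1$ on $\mathbb S$.*
2. *If $\tau\in\mathbb R_+^d$ has a zero entry, then $\max_{\mathbb S}\sum\tau_ih_i^2\ge(1+\beta)\sum\tau_i$.*
3. *In the affine case, for every affine $h$ with $\int_{\mathbb S}h^2d\theta=1$, there is a probability vector $\tau$ such that $\sum\tau_ih_i^2=1-\beta+\beta h^2$ on $\mathbb S$.*

*Proof.* All positive definite quadratic forms are equivalent, so there are linear coordinates $s_1,\dots,s_m$ on $\mathbb R^m$ in which
$$|\theta|^2=\sum_js_j^2+\sum_{j<k}(s_j-s_k)^2.$$
In the linear case we take the functions $s_j$ and $s_j-s_k$. Their squares form a basis of the quadratic forms and add up to $1$ on $\mathbb S$.

In the affine case we take $1+s_j$, $1-s_j$ and $s_j-s_k$. There are $m(m+3)/2$ of them, and on $\mathbb S$
$$\frac12\sum_j\big[(1+s_j)^2+(1-s_j)^2\big]+\sum_{j<k}(s_j-s_k)^2=m+1.$$
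The span of their squares on $\mathbb S$ thus contains $1$, and then $s_j$, $s_j^2$ and $s_js_k$. By the dimension count of Theorem 2.2, these squares form a basis of the polynomials of degree at most two restricted to $\mathbb S$.

We normalize the functions in $L^2(d\theta)$. The sum of the coordinates of a function in the basis $(h_i^2)$ is then its mean, and item (1) follows.

For a probability vector $\tau$, the function $\sum\tau_ih_i^2$ has mean $1$. Its maximum exceeds $1$ unless it is constant, that is, unless $\tau=\tau^*$. Item (2) follows for small $\beta$, by homogeneity and by compactness of the set of probability vectors with a zero entry.

Finally, the coordinates of $h^2$ are bounded uniformly in $h$. Since all $\tau_i^*$ are positive, item (3) holds for small $\beta$. □

### 4.3. Main result

**Theorem 4.5.** *Let $D$, $H$ and $\varepsilon$ be as in section 1.1. Let $m\ge1$ and $d=m(m+3)/2$. Let $B_1,\dots,B_d\subset D$ be disjoint closed balls of positive radii, with centers $y_1,\dots,y_d$.*

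*There exist data $(\mathcal H,\bar f,\alpha,\ell)$ with $\dim\mathcal H=m+1$, and a constant $c>0$, such that $J(D)>0$, the eigenvalue $\lambda_{max}(Q_D)$ has multiplicity $m$, and the following statements hold.*

1. *There is a descent direction at $D$ with centers $y_1,\dots,y_d$.*
2. *Every design $\Omega$ such that $|B_i\setminus\Omega|=0$ for at least one $i$ satisfies*
$$\mathcal J(\Omega)\ge\mathcal J(D)+c\,|D\setminus\Omega|.$$
3. *Every perturbation of $D$ by fewer than $d$ small balls, wherever they are placed, has a derivative at least $c\sum\tau_i$.*

*The same holds with $d=m(m+1)/2$, $\dim\mathcal H=m$ and $\bar f=0$. Hence both bounds of Theorem 2.2 are optimal for every $m$.*

*Proof.* We apply Proposition 3.3 to the functions of Lemma 4.4. We fix $\eta$ so small that $B(y_i,\eta^{2/3})\subset B_i$ and that (4.3) holds with $C\eta^{1/3}\le\beta/3$. We set
$$\ell=(1+\beta/3)\ell_*,\qquad c=\beta\ell_*/3.$$

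Since $e(U_\theta)(y_i)=\eta h_i(\theta)I/N$, Lemma 2.1 gives $g(y_i,\xi_\theta)=\ell_*h_i(\theta)^2-\ell$. With the weights $\tau_i^*$, the derivative (2.2) equals $\ell_*-\ell<0$. This proves item (1).

If $|B_i\setminus\Omega|=0$, then $|\omega_i|=0$. By (4.3) and item (2) of Lemma 4.4,
$$\mathcal J(\Omega)-\mathcal J(D)\ge\ell_*\big(1+\beta-\beta/3\big)|\omega|-\ell|\omega|=c|\omega|.$$
This proves item (2).

Finally, fewer than $d$ centers leave some closed ball $B_i$ without a center. This ball is contained in $\Omega_t$ for small $t$, and item (3) follows from item (2). □

**Remark 4.6.** For $m=1$ and $d=2$, the largest eigenvalue is simple and the necessary condition (5.1) of [5] holds at $D$ with a uniform positive margin. Yet a pair of holes decreases $\mathcal J$ at first order.

**Remark 4.7.** The space $\mathcal H$ can be enlarged to have finite codimension in $\mathcal L$. Let $\hat Q$ be the compliance operator of $D$ on the whole of $\mathcal L$. Let $\mathcal H'$ be the set of loads orthogonal to $\mathcal H$, to $\hat Q\mathcal H$ and to the eigenvectors of $\hat Q$ with eigenvalue at least $\lambda/2$. On $\mathcal H\oplus\mathcal H'$, the operator $Q_D$ is block diagonal and its second block is at most $\lambda/2$. By (F1), the enlargement changes none of $m$, $\nu$, $J(D)$ and $\Xi(Q_D)$, and it can only decrease $J(\Omega)$. Hence items (1)–(3) remain true.

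**Remark 4.8.** Items (1)–(3) also hold for $J_{WC}(\Omega)+\ell|\Omega|$, where $J_{WC}(\Omega)=\max_{\|\xi\|\le r}\mathcal C(\Omega,\bar f+\xi)$ is the worst case compliance. Take $r^2=2J(D)$. Then $J_{WC}(D)=\alpha$, the maximizers form the set $\Xi(Q_D)$, and
$$J_{WC}(\Omega)-J_{WC}(D)\ge\tfrac12\max_{\theta\in\mathbb S}R_\Omega(TU_\theta).$$
The proof above applies with $p\eta^2/2$ in place of $\ell_*$, with (4.4) in place of (4.3), and with Danskin's formula for the derivative of a maximum in place of (F3).

## 5. Multiplicity at the optimum

### 5.1. Problem setting

For a fixed design, a multiple eigenvalue is usually destroyed by a small change of the loads. We show that the optimization can restore it. We parameterize the data by
$$(f_0,\dots,f_m,\alpha,\ell)\in\mathcal L^{m+1}\times(0,\infty)^2,\qquad \mathcal H=\operatorname{span}(f_0,\dots,f_m),\qquad\bar f=f_0,$$
where the $f_j$ are linearly independent. Since an optimal design need not exist, we work with minimizing sequences.

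We use two facts from homogenization, see [10] and [2, Chapter 2].

**(H1)** For each $\vartheta\in[0,1]$, the isotropic tensor $H_\vartheta$ whose moduli are the upper Hashin–Shtrikman bounds is a composite of $H$ and $\varepsilon H$, with proportion $\vartheta$ of the latter. It is smooth in $\vartheta$, we have $H_0=H$, and its bulk modulus $K_\vartheta$ satisfies, for $\vartheta>0$,
$$\frac\vartheta{K-K_\vartheta}=\frac1{(1-\varepsilon)K}-\frac{1-\vartheta}M.$$
By (1.1), it follows that $H_\vartheta=H-\vartheta P'+O(\vartheta^2)$ with $P'I:I=N^2p$.

**(H2)** A measurable tensor field which is almost everywhere a composite of the two phases, in measurable proportions, is the homogenized limit of a sequence of designs. Along this sequence the compliances converge, and the volumes tend to the integral of the proportion of strong phase.

### 5.2. Persistence of the hard case

**Theorem 5.1.** *Let $D$, $H$ and $\varepsilon$ be as in section 1.1, and let $m\ge1$. There is a nonempty open set of data in $\mathcal L^{m+1}\times(0,\infty)^2$ with the following property. If $(\Omega_k)$ is a minimizing sequence of $\mathcal J$ and $Q$ is a cluster point of $(Q_{\Omega_k})$, then $\lambda_{max}(Q)$ has multiplicity exactly $m$, and $\Xi(Q)$ is a sphere of dimension $m-1$ and of positive radius. In particular this holds for $Q=Q_\Omega$ whenever $\Omega$ is an optimal design.*

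*Proof. Step 1: reference data.* We use the affine case of Proposition 3.3 and Lemma 4.4. We fix $\eta$ so that (4.3) holds with $C\eta^{1/3}\le\beta/4$, and we now take $\ell=(1-\beta/2)\ell_*$. Bounding the maximum in (4.3) from below by the mean gives
$$\mathcal J(\Omega)\ge\mathcal J(D)+\tfrac\beta4\ell_*|D\setminus\Omega|\qquad\text{for every design }\Omega.\tag{5.1}$$
We claim that a neighborhood of $(\bar f,Tv_1,\dots,Tv_m,\alpha,\ell)$ is suitable. Otherwise there is a sequence of data, marked with a superscript $n$ and converging to this point, together with minimizing sequences $(\Omega_k^n)_k$ whose operators converge to some $Q^n$ violating the conclusion.

*Step 2: convergence.* We identify all the spaces $\mathcal H^n$ and $\mathcal H$ with $\mathbb R^{m+1}$ by the Gram–Schmidt process. Then $Q^n_\Omega\to Q_\Omega$ uniformly in $\Omega$, since the forms $a_\Omega$ are uniformly coercive.

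In finite dimension, $\varphi$ is continuous in $(Q,\bar f,\alpha)$, and limits of minimizers are minimizers. Indeed, the objective is coercive and every feasible point is a limit of strictly feasible ones. With (1.2), it follows that $e^{-\mathcal J^n}\to e^{-\mathcal J}$ uniformly over all designs. Then (5.1) yields
$$\lim_{n\to\infty}\limsup_{k\to\infty}|D\setminus\Omega_k^n|=0.\tag{5.2}$$
The energy estimate
$$\|u_{\Omega,f}-u_{D,f}\|_{H^1}\le C\|e(u_{D,f})\|_{L^2(D\setminus\Omega)}\tag{5.3}$$
now shows that $Q^n\to Q_D$. Thus, for large $n$, we have $\varphi^n(Q^n)>0$ and the multiplicity of $\lambda_{max}(Q^n)$ is at most $m$.

*Step 3: a density of holes.* Since the conclusion fails, (F2) implies that $\Xi^n(Q^n)$ lies in an affine subspace of dimension $m-1$. These subspaces meet a fixed bounded set. Along a subsequence they converge to an affine subspace $\Pi$ of the same dimension.

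The map $\theta\mapsto\xi_\theta$ is affine and injective on $\mathbb R^m$. Hence there is an affine function $h$, with $\int_{\mathbb S}h^2d\theta=1$, which vanishes whenever $\xi_\theta\in\Pi$. Let $\tau$ be given by item (3) of Lemma 4.4.

By (H1) and continuity, there are disjoint balls $B_i'\subset D$ centered at $y_i$ on which
$$P'e(U_\theta):e(U_\theta)\le p\eta^2\big(h_i(\theta)^2+\beta/4\big)\qquad\forall\theta\in\mathbb S.$$
Set $\vartheta=\sum_i\tau_i1_{B_i'}/|B_i'|$. Then $\int_D\vartheta=1$ and
$$\int_D\vartheta\,P'e(U_\theta):e(U_\theta)\le p\eta^2\big(1-\tfrac{3\beta}4\big)\qquad\text{if }\theta\in\mathbb S\text{ and }\xi_\theta\in\Pi.\tag{5.4}$$

*Step 4: optimality condition.* Given a design $\Omega$ and a small $t>0$, consider the tensor field equal to $H_{t\vartheta(x)}$ in $\Omega$ and to $\varepsilon H$ elsewhere. Its volume of strong phase is $|\Omega|-t\int_\Omega\vartheta$. Its compliance operator is $Q_\Omega^n+tG_\Omega^n+O(t^2)$, uniformly in $\Omega$, where
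$$\langle G_\Omega^nf,f\rangle=\int_\Omega\vartheta\,P'e(u_{\Omega,f}):e(u_{\Omega,f}),\qquad f\in\mathcal H^n.$$
By (H2), the value of the criterion for this field is at least $\inf\mathcal J^n$.

Take $\Omega=\Omega_k^n$ and extract a subsequence in $k$ along which $G^n_\Omega\to G^n$ and $\int_\Omega\vartheta\to\sigma^n$. The sequence is minimizing and $\varphi^n$ is nonincreasing in $Q$, so that, for all small $t$,
$$-\log\varphi^n(Q^n+tG^n+Ct^2I)-t\ell^n\sigma^n\ge-\log\varphi^n(Q^n).$$
By (F3) and (1.4), there is $\xi^n\in\Xi^n(Q^n)$ such that $f^n=\bar f^n+\xi^n$ satisfies
$$\langle G^nf^n,f^n\rangle\ge\ell^n\sigma^n\langle Q^nf^n,\xi^n\rangle.\tag{5.5}$$

Along a subsequence, $\xi^n$ tends to some $\xi_\theta\in\Xi(Q_D)\cap\Pi$. By (5.2) we have $\sigma^n\to1$. Using (5.3) as well, we pass to the limit in (5.5) and find
$$\int_D\vartheta\,P'e(U_\theta):e(U_\theta)\ge\ell\nu=p\eta^2\big(1-\tfrac\beta2\big).$$
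This contradicts (5.4). □

**Remark 5.2.** The uniform convergence of Step 2 also gives a stable form of Theorem 4.5. For the data of that theorem with $d=m(m+3)/2$, we have $\inf\mathcal J<\mathcal J(D)$, while the infimum over the designs which leave some $B_i$ intact equals $\mathcal J(D)$. These three quantities are continuous in the data. Hence, given $\delta\in(0,1)$, the following holds for all sufficiently close data: every design which achieves the fraction $\delta$ of the possible gain $\mathcal J(D)-\inf\mathcal J$ removes material from each of the $d$ balls.
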